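# Mitigating Uphill Drift in Asynchronous Pipeline Parallelism via Delay Equalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous pipeline gives each stage its own gradient delay. Existing guarantees rate this staircase of delays as no worse than giving every stage the largest one. We ask whether this ordering is true for Adam, and show that it is not. In a sufficiently deep pipeline, with exact gradients, Adam climbs a three-dimensional strongly convex quadratic. It then stays forever at a loss proportional to the condition number. Neither stage-wise basis rotation nor iterate averaging helps. We trace the drift to the commutator of the Hessian with the diagonal matrix of delays, and prove a bound in terms of its $(1,1)$-norm that the example attains up to a constant. Making the later stages *staler* removes this commutator. For memoryless Adam with a common delay $\tau$, the midpoint of two iterates $2\tau+1$ steps apart then converges to the exact minimizer of any strongly convex quadratic, for every step size, every delay and every basis. The equalization must be exact: a mismatch of one step allows unbounded ascent.

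## 1 Introduction

Asynchronous pipeline parallelism keeps all devices busy by applying gradients late. With $K$ stages, the gradient of stage $k$ is $K-k$ updates old (Harlap et al., 2018). We call this profile the *staircase*.

Jung, Shin and Lee (2026) argue that delay hurts Adam through the oscillations that arise when the Hessian eigenbasis is misaligned with the coordinates. They measure misalignment by the $(1,1)$-norm of the Hessian and reduce it by rotating each weight matrix. They also summarize the staircase by an effective delay $\tau'\le K-1$, a weighted root mean square of the stage delays. Their bound therefore improves whenever any stage receives fresher gradients.

This suggests a question: **is the staircase really milder than delaying every stage by $K-1$?**

We find that it can be worse by an unbounded factor. Under a common delay, the symmetry of the Hessian stops oscillating coordinates from pumping energy into the loss. Under unequal delays this cancellation fails, and the oscillations can carry the iterate up a flat valley.

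Our contributions are the following.

- **Identifying the cause.** For smooth nonconvex losses, the leading effect of delay on Adam's long-run rate of ascent is bounded by $\sum_{i,j}|H_{ij}||\tau_i-\tau_j|$. Only differences between delays appear (Theorem 2.2).
- **A matching failure.** Under a deep staircase, Adam attains this rate and never returns. The example has one parameter per stage, so basis rotation has no effect on it (Theorem 2.3).
- **Convergence without a step-size condition.** With equal delays, a two-point average of memoryless Adam solves every convex quadratic that has a minimizer (Theorem 3.1).
- **A characterization.** Equal delays are the only profile with a uniform bound on the ascent of memoryless Adam (Theorem 3.2).

## 2 Understanding the Impact of Unequal Delays

We use the delayed Adam model of Jung et al., with exact gradients $g_t=\nabla f(w_t)$:

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
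$$

$$
s_t=\frac{m_t}{\sqrt{v_t+\epsilon}},\qquad w_{t+1,i}=w_{t,i}-\eta\, s_{t-\tau_i,i}. \tag{1}
$$

Here $w_t\in\mathbb R^d$ is the weight vector read by micro-batch $t$ under weight stashing. The pipeline starts empty, so $m,v,s$ vanish at negative times. Throughout, $0\le\beta_1\le\beta_2<1$ and $\tau=\max_i\tau_i$.

We call the case $\beta_1=\beta_2=0$ *memoryless Adam*. In that case we also allow $\epsilon=0$, which is sign descent. Otherwise $\epsilon>0$. Each coordinate moves by at most

$$
h=\eta B,\qquad B=\sqrt{(1-\beta_1)/(1-\beta_2)}
$$

per step (Lemma A.3).

### 2.1 Root of the Drift: Cross-Stage Misalignment

On a quadratic, an update $u_t$ changes the loss by $-\frac\eta2\langle u_t,g_t+g_{t+1}\rangle$. For coordinate $i$, replace these two gradients by the one that produced the update, $g_{t-\tau_i}$, and its mirror image in time, $g_{t+\tau_i+1}$. For sign descent the resulting terms cannot raise the loss in the long run, since their sum is controlled by a telescoping series.

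The replacement creates interactions $H_{ij}u_{t,i}u_{t-k,j}$. Coordinate $i$ contributes one for each $k\le\tau_i$. Coordinate $j$ contributes the same term with the opposite sign for each $k\le\tau_j$. The terms that survive are measured by

$$
\Gamma(w)=\big\|H(w)\mathcal T-\mathcal T H(w)\big\|_{1,1}=\sum_{i,j}|H_{ij}(w)|\,|\tau_i-\tau_j|,
$$

where $H=\nabla^2f$ and $\mathcal T=\operatorname{diag}(\tau_1,\dots,\tau_d)$.

With equal delays, $\Gamma=0$ in every basis. Under the staircase, $\Gamma=0$ exactly when $H$ is block diagonal across stages. Rotations within stages cannot create that property.

### 2.2 An Illustrative Example

For small $\delta>0$ and $0<\mu\le1$, consider

$$
f(x,y,z)=\tfrac12(x+\delta^2z)^2+\tfrac{3\delta}2(y+\delta z)^2+\tfrac{\mu\delta^3}2z^2. \tag{2}
$$

Its minimum is $0$. For fixed $\delta$, its condition number is $\Theta(1/\mu)$.

Give $x,y,z$ the delays $2n,n,3n$. Then $x$ and $y$ oscillate around the valley floor as triangle waves with periods $8n$ and $4n$. The feedback through $z$ locks their peaks together. The gradient seen by $z$ is a weighted sum of the two waves. Near $z=0$ it has mean zero, but it is positive only $7/16$ of the time.

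Adam responds mainly to the sign, so $z$ moves away from the minimizer. It stops only when the slope of the valley is comparable to the oscillating gradient. In a flat valley, that happens very far away.

### 2.3 Theoretical Verification

We use the coordinate-wise smoothness of Jung et al., together with a Lipschitz Hessian.

**Assumption 2.1.** The loss is $C^2$, and for all $i,w,w'$,

$$
\sum_j|H_{ij}(w)|\le C_i,\qquad \sum_j|H_{ij}(w)-H_{ij}(w')|\le\rho_i\|w-w'\|_\infty .
$$

Write $C=\sum_iC_i$ and $\rho=\sum_i\rho_i$. For a quadratic we take $C=\|H\|_{1,1}$ and $\rho=0$.

**Theorem 2.2.** *Under Assumption 2.1, for all delays, all $\eta>0$ and all $T$,*

$$
f(w_T)-f(w_0)\le\frac{h^2}2\sum_{t<T}\Gamma(w_t)+\frac{h^2}2(2\tau+1)^2C+h^3(\tau+1)^2\rho T+\mathcal M_T .
$$

*For memoryless Adam, $\mathcal M_T=0$. In general one may take*

$$
\mathcal M_T=hd\sqrt\epsilon\,T+\frac{h(8+F)}{2(1-\beta_2)}\big(\|g_0\|_1+hCT\big),\qquad
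F=\ln\Big(1+\frac{(\|g_0\|_\infty+hCT)^2}{\epsilon}\Big),
$$

*which does not depend on the delays.*

Appendix A contains the proof. On a quadratic, a common delay has a one-time cost, whereas differences between delays can cost something at every step. The next theorem shows that this recurring cost does occur.

**Theorem 2.3.** *Fix $\beta_1\le\beta_2$ and a sufficiently small $\delta>0$. There are $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, $n=\lfloor(K-1)/3\rfloor$, $0<\mu\le1$, $\eta>0$ and $0<\epsilon\le\eta^2$. Place the variables $x,y,z$ of (2) on the stages with delays $2n,n,3n$. If*

$$
\|w_0-\eta n(-3,-5,0)\|_\infty\le\delta\eta n,
$$

*then $f(w_0)\le\eta^2K^2$, while for every $T\ge K/c$,*

$$
z_T\ge c\,\eta\min\{T,\,K/\mu\},\qquad f(w_T)\ge c\,\eta^2\min\{\mu T^2,\,K^2/\mu\}.
$$

Appendix B contains the proof. The condition on $\epsilon$ is a normalization, because multiplying $f$ by $\lambda$ is equivalent to dividing $\epsilon$ by $\lambda^2$.

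**Remark (tightness).** In this example $\Gamma=14\delta^2n$. For small $\mu$ and $T=\lceil K/\mu\rceil$, the loss rises by $\Omega(\eta^2\Gamma T)$, which matches Theorem 2.2.

The final height also has the largest possible order. For memoryless Adam and $t\ge\tau$, the usual descent estimate is

$$
f(w_{t+1})-f(w_t)\le-\eta(\|g_t\|_1-\xi),\qquad \xi=(2\tau+\tfrac12)\eta C+d\sqrt\epsilon .
$$

On a strongly convex quadratic, the loss can therefore rise only while $f-\min f\le\xi^2/(2\lambda_{\min}(H))$. Theorem 2.3 shows that the staircase reaches this level up to a constant. Theorem 2.2 removes the dependence on $\lambda_{\min}(H)$ when the delays are equal.

**Remark (rotation and averaging).** Each of the three stages holds one parameter. Its only rotations are $\pm1$, so Adam with basis rotation coincides with (1). Moreover, all late $z_T$ exceed $c\eta K/\mu$ and $f\ge\mu\delta^3z^2/2$. Every average of late iterates thus has loss $\Omega(\eta^2K^2/\mu)$.

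## 3 Mitigating the Impact of Unequal Delays

### 3.1 Delay Equalization

We can set $\Gamma=0$ without knowing the Hessian. Stage $k$ holds each update for $k-1$ extra steps, so that all delays equal $\tau=K-1$. This uses extra memory but leaves the order of forward and backward passes unchanged. The resulting iteration is that of PipeDream's optional *vertical sync* (Harlap et al., 2018), which its default mode omits.

We combine it with the output rule

$$
\bar w_t=\tfrac12\,(w_t+w_{t+2\tau+1}).
$$

**Theorem 3.1.** *Let $f$ be a convex quadratic with minimum $f^\star$. Run memoryless Adam with a common delay $\tau$ and arbitrary $\eta,\epsilon>0$ and $w_0$. Put*

$$
\Delta_0=f(w_0)-f^\star,\qquad E=\Delta_0+\tfrac12\eta^2(2\tau+1)^2C.
$$

*Then $f(w_t)-f^\star\le E$ for all $t$, and*

$$
\sum_{t=0}^\infty\|\nabla f(\bar w_t)\|_2^2\le\frac{E\,(2CE+\epsilon)^{3/2}}{\eta\,\epsilon}.
$$

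*In particular, $f(\bar w_t)\to f^\star$.*

Appendix C contains the proof. The step size may be far beyond the threshold at which the minimizer becomes unstable. The iterates can then oscillate forever, but they become asymptotically symmetric about the set of minimizers.

The constant is poor for tiny $\epsilon$. With $\eta=\sqrt{2\Delta_0/C}/(2\tau+1)$ and $\epsilon=C\Delta_0$, the sum is at most $16(2\tau+1)C\Delta_0$.

**Extension to other geometries.** The bound $f(w_t)-f^\star\le E$ and the convergence of $f(\bar w_t)$ hold for any update $s_t=\nabla\Psi(g_t)$, where $\Psi$ is even, $C^1$ and strictly convex with $\|\nabla\Psi\|_\infty\le1$. One example is the smoothed, momentum-free Muon update $G(G^\top G+\epsilon I)^{-1/2}$. A fixed basis rotation is covered by a change of variables.

### 3.2 Equalization Must Be Exact

One might hope to save memory by equalizing only approximately. In the worst case this fails.

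**Theorem 3.2.** *Fix the stage delays and $\eta,\epsilon>0$. For memoryless Adam, consider*

$$
\sup\ \frac{f(w_T)-f(w_0)}{\eta^2\|H\|_{1,1}},
$$

*taken over all strongly convex quadratics, assignments of coordinates to stages, initial points and horizons. This supremum is finite if and only if all delays are equal.*

*If two delays differ, it is already infinite in dimension eight. In that case there is also a convex quadratic on $\mathbb R^8$, unbounded below, on which sign descent has $f(w_T)\to+\infty$ linearly in $T$.*

Appendix D contains the proof. The slower stage acts as a clock that makes two pairs of faster coordinates leapfrog each other up a slope.

## 4 Comparison of the Two Schedules

The table compares the two schedules on the loss (2), with the same step size and the initial point of Theorem 2.3. Every entry follows from the theorems above, using $C\le2$.

| Quantity | Staircase | All delays $K-1$ |
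|---|---|---|
| Memoryless Adam, loss of late iterates | $\Omega(\eta^2K^2/\mu)$ | at most $5\eta^2K^2$ |
| Memoryless Adam, loss of late midpoints | $\Omega(\eta^2K^2/\mu)$ | tends to $0$ |
| Adam with fixed $\beta_1\le\beta_2$, loss at $T=K^2$ for $\mu=1/K$, $\epsilon=\eta^2$ | $\Omega(\eta^2K^3)$ | $O(\eta^2K^2\log K)$ |

These results do not contradict the theorem of Jung et al., which bounds the gradient norm at a tuned step size. Along the entire climb, the gradient norm stays $O(\eta K)$. A gradient-norm bound at that scale cannot detect the drift.

## 5 Related Works

**Pipeline parallelism.** Jung et al. (2026) is the closest work, and supplies our model and the $(1,1)$-norm viewpoint, which builds on Xie et al. (2025). Ilin and Richtárik (2026) analyze a randomized PipeDream. Maranjyan et al. (2026) treat conditional-gradient updates under the ordered schedule. Both guarantees depend on the delays through their maximum. Zmushko et al. (2026) observe that a constant one-step delay trains better than the staircase, a comparison that changes both the size and the spread of the delays. Our results isolate the spread. We know of no earlier proof that vertical sync can help Adam.

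**Failures of sign-like methods.** Reddi et al. (2018) and Karimireddy et al. (2019) show that skewed gradient sequences mislead Adam and signSGD. In those constructions the skew comes from the data. In Theorem 2.3 the optimizer generates it on a fixed quadratic. Rectifying two locked frequencies in this way is known in physics as harmonic mixing (Hänggi and Marchesoni, 2009).

**Lyapunov functions for delayed feedback.** Herz (1995) shows that solutions of the scalar equation $\dot x(t)=-g(x(t-1))$, with $g$ an odd sigmoid, approach the symmetric orbits of Kaplan and Yorke. Theorem 3.1 is a discrete-time, multidimensional relative of that result. Similar energy arguments give periodicity in symmetric neural networks (Goles and Olivos, 1980; Marcus and Westervelt, 1989; Herz, 1991). The convexity inequality in Lemma A.2 is the one behind the multipliers of Zames and Falb (1968). The logarithmic telescoping in Lemma A.3 adapts a standard device from analyses of Adam (Xie et al., 2025).

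## 6 Conclusion

For Adam, a fresher gradient at one stage can make training worse. The relevant quantity is the commutator of the Hessian with the delays, and equalizing the delays removes it.

Our analysis assumes exact gradients and a constant step size. With nonzero moment parameters, the separation requires $K$ to be large relative to Adam's memory, so it does not cover settings such as $K=32$ and $\beta_2=0.999$. Equalization also does not remove the linear cost of delay in iteration complexity (Arjevani et al., 2020). We have not tested whether the drift is significant in language-model training.

## Appendix A. Proof of Theorem 2.2

Fix $T$ and freeze the trajectory there, setting $w_t=w_T$ and $g_t=g_T$ for $t>T$. Let $u_{t,i}=s_{t-\tau_i,i}$ for $0\le t<T$, and let $u_t=0$ otherwise. Then $w_{t+1}=w_t-\eta u_t$ for all $t\ge0$. Define

$$
W_i=\sum_{0\le r<T-\tau_i}s_{r,i}\,(g_{r,i}+g_{r+2\tau_i+1,i}).
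$$

The first lemma reduces the theorem to a lower bound on $W_i$. The other three provide that bound.

**Lemma A.1.** *For any updates with $\eta\|s_t\|_\infty\le h$,*

$$
f(w_T)-f(w_0)\le-\frac\eta2\sum_iW_i+\frac{h^2}2\sum_{t<T}\Gamma(w_t)+h^3(\tau+1)^2\rho T .
$$

*Proof.* The second derivative of $\lambda\mapsto f(w_t-\lambda\eta u_t)$ is $\rho h^3$-Lipschitz. The trapezoid rule gives

$$
f(w_{t+1})-f(w_t)\le-\tfrac\eta2\langle u_t,g_t+g_{t+1}\rangle+\tfrac1{12}\rho h^3 .
$$

For $t\ge\tau_i$, put $A_{t,i}=g_{t-\tau_i,i}+g_{t+\tau_i+1,i}-g_{t,i}-g_{t+1,i}$. Since $u_{t,i}=0$ for $t<\tau_i$, summing yields

$$
f(w_T)-f(w_0)\le-\frac\eta2\sum_iW_i+\frac\eta2\sum_{t,i}u_{t,i}A_{t,i}+\frac{\rho h^3T}{12}.
$$

Linearizing the gradient at $w_t$ shows that

$$
\Big|A_{t,i}-\eta\sum_jH_{ij}(w_t)\sum_{k=1}^{\tau_i}(u_{t-k,j}-u_{t+k,j})\Big|\le\rho_ih^2(\tau^2+\tau+1).
$$

In the terms containing $u_{t+k,j}$, replace $H(w_t)$ by $H(w_{t+k})$. The total cost is at most $\frac14h^3\rho T\tau(\tau+1)$. In those same terms, rename $t+k$ as $t$ and exchange $i$ with $j$. By the symmetry of $H$, the main part of $\frac\eta2\sum u_{t,i}A_{t,i}$ becomes

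$$
\frac{\eta^2}2\sum_{t<T}\sum_{i,j}H_{ij}(w_t)\sum_{k\ge1}u_{t,i}u_{t-k,j}\big(\mathbf 1_{k\le\tau_i}-\mathbf 1_{k\le\tau_j}\big)\le\frac{h^2}2\sum_{t<T}\Gamma(w_t).
$$

The errors add up to $h^3\rho T\,(\frac34\tau^2+\frac34\tau+\frac7{12})\le h^3\rho T(\tau+1)^2$. ∎

**Lemma A.2.** *Let $\Psi:\mathbb R^k\to\mathbb R$ be even and convex with $\Psi(0)=0$. Suppose that $s_r\in\partial\Psi(g_r)$, $\|s_r\|_\infty\le1$ and $\|g_{r+1}-g_r\|_1\le\gamma$. For $L\ge1$ put*

$$
D_r=\Psi(-g_{r+L})-\Psi(g_r)+\langle s_r,g_r+g_{r+L}\rangle .
$$

*Then $D_r\ge0$, and*

$$
\sum_{0\le r<N}\langle s_r,g_r+g_{r+L}\rangle\ge\sum_{0\le r<N-L}D_r-\gamma L^2 .
$$

*Proof.* The subgradient inequality gives $D_r\ge0$ and $\langle s_r,g_r\rangle\ge\Psi(g_r)\ge0$. For $r<N-L$, evenness shows that the summand equals $D_r+\Psi(g_r)-\Psi(g_{r+L})$. At most $L$ summands remain, and each is at least

$$
2\langle s_r,g_r\rangle-\gamma L\ge\Psi(g_r)-\gamma L .
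$$

After summation, every negative term $-\Psi(g_{r+L})$ is cancelled. ∎

**Lemma A.3.** *Apply Adam's moment recursions to a scalar sequence with $|g_{t+1}-g_t|\le\gamma$, and let $M=1/(1-\beta_2)$. Then:*

1. $|s_t|\le B$.
2. $\big|s_t|g_t|-g_t\big|\le R_t:=2B\big(2M\gamma+\beta_2^{(t+1)/2}|g_0|\big)+B\sqrt\epsilon$.
3. *There are $\nu\in[0,M]$ and numbers $\ell_t$, with $\ell_{-1}=0$ and $0\le\ell_t\le\ln(1+\max_{r\le t}g_r^2/\epsilon)$, such that $s_t^2\le1+\nu(\ell_t-\ell_{t-1})$.*

*Proof.* Set $g_t=0$ for $t<0$, and let $\hat v_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{t-j}^2$. Jensen's inequality and $\beta_1\le\beta_2$ give $m_t^2\le\hat v_t\le B^2v_t$. This proves part 1.

For part 2, let $J$ be geometric with $\Pr(J\ge j)=\beta^j$, where $\beta\in\{\beta_1,\beta_2\}$. Write $g_t-g_{t-J}$ as a sum of increments. Minkowski's inequality gives

$$
\|g_t-g_{t-J}\|_{L^2}\le\sum_{j\ge0}\beta_2^{(j+1)/2}|g_{t-j}-g_{t-j-1}|\le2M\gamma+\beta_2^{(t+1)/2}|g_0| .
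$$

The right side therefore bounds both $|m_t-g_t|$ and $\big|\sqrt{v_t}-|g_t|\big|$. The claim follows from $B\ge1$ and the identity

$$
s_t|g_t|-g_t=s_t\big(|g_t|-\sqrt{v_t+\epsilon}\big)+(m_t-g_t).
$$

For part 3, let $\bar v$ be the $\beta_2$-moving average of $\hat v$. Moving averages commute, so $\bar v$ is also the $\beta_1$-moving average of $v$. With $a_t=\bar v_t-\bar v_{t-1}$, this means

$$
\hat v_t=\bar v_t+\tfrac{\beta_2}{1-\beta_2}a_t,\qquad v_t=\bar v_t+\tfrac{\beta_1}{1-\beta_1}a_t .
$$

Put $\nu=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}$ and $\ell_t=\ln(1+\bar v_t/\epsilon)$. Since $v_t-\bar v_t$ is a nonnegative multiple of $a_t$,

$$
s_t^2-1\le\frac{\nu a_t}{v_t+\epsilon}\le\frac{\nu a_t}{\bar v_t+\epsilon}\le\nu(\ell_t-\ell_{t-1}).\qquad∎
$$

**Lemma A.4.** *In the setting of Lemma A.3, suppose that $0\le\ell_r\le F$ for $r<N$. Then*

$$
\sum_{0\le r<N}s_r(g_r+g_{r+L})\ge-B\gamma L^2-2B\sqrt\epsilon N-M(8B+F)(|g_0|+\gamma N).
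$$

*Proof.* Part 2 of Lemma A.3 gives $s_rg_r\ge|g_r|-R_r$. For $r<N-L$, use $|s_r|\le(1+s_r^2)/2$ and part 3. The summand is then at least

$$
|g_r|-|g_{r+L}|-R_r-\tfrac\nu2|g_{r+L}|(\ell_r-\ell_{r-1}).
$$

Each remaining summand is at least $|g_r|-2R_r-B\gamma L$. The terms $-|g_{r+L}|$ cancel as before. Summation by parts gives

$$
\sum_{r<N-L}|g_{r+L}|(\ell_r-\ell_{r-1})\le F(|g_0|+2\gamma N).
$$

Finally, $\sum_{r<N}R_r\le4BM(|g_0|+\gamma N)+B\sqrt\epsilon N$. ∎

**Proof of Theorem 2.2.** Coordinate $i$ of the frozen gradient sequence has increments at most $\gamma=hC_i$. Take $L=2\tau_i+1$ and $N=\max\{T-\tau_i,0\}$.

In the memoryless case, Lemma A.2 with $\Psi(g)=\sqrt{g^2+\epsilon}-\sqrt\epsilon$ gives $W_i\ge-hC_iL^2$. In general, Lemma A.4 applies with the stated $F$, because $|g_{r,i}|\le\|g_0\|_\infty+hCT$. Insert these bounds into Lemma A.1 and use $\eta(8B+F)\le h(8+F)$. ∎

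## Appendix B. Proof of Theorem 2.3

In this appendix, constants in $O(\cdot)$ depend only on $\beta_1$ and $\beta_2$. We first take $\delta$ small and then $n$ large.

**Rescaling.** Let $(X,Y,Z)(t)$ be the piecewise linear interpolation of $w_{nt}/(\eta n)$. Write $s_x(t)$ for the $x$-component of $s_{\lfloor nt\rfloor}$, and define $s_y,s_z$ likewise. Put

$$
p=X+\delta^2Z,\qquad q=Y+\delta Z,\qquad\theta=\mu\delta Z,\qquad\omega=p+3q+\theta .
$$

Then $\nabla f=\eta n\,(p,\,3\delta q,\,\delta^2\omega)$, and almost everywhere

$$
\dot p=-s_x(t-2)-\delta^2s_z(t-3),\qquad\dot q=-s_y(t-1)-\delta s_z(t-3),\qquad\dot Z=-s_z(t-3). \tag{3}
$$

Apply part 2 of Lemma A.3 with $\gamma=O(\eta)$, $|g_0|=O(\eta n)$ and $\sqrt\epsilon\le\eta$. For each pair $(s,r)\in\{(s_x,p),(s_y,q),(s_z,\omega)\}$, it gives

$$
|s(t)-\operatorname{sgn}r(t)|\,|r(t)|=O\big(\delta^{-2}(n^{-1}+\beta_2^{nt/2})\big).
$$

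This includes the interpolation error $O(1/n)$. For large $n$, uniformly in $\mu,\eta,\epsilon$, we therefore have

$$
|s|\le B,\qquad |s(t)-\operatorname{sgn}r(t)|\,|r(t)|\le\delta^4\quad\text{for }t\ge\delta^4 . \tag{4}
$$

Both $p$ and $q$ solve an equation $\dot r(t)=-s(t-a)+e(t)$ with $a\in\{1,2\}$ and $|e|\le B\delta$. Call $t_0\ge a+1$ a *crossing with direction* $\sigma\in\{\pm1\}$ if

$$
r(t_0)=0\qquad\text{and}\qquad-\sigma r(t_0-u)\ge u/2\quad\text{for }0\le u\le a .
$$

**Lemma B.1.** *If $t_0$ is a crossing with direction $\sigma$, then the next zero $t_1$ is a crossing with direction $-\sigma$. Moreover,*

$$
t_1-t_0=2a+\sigma\int_{t_0}^{t_1}e+O(\delta^2),
$$

*and $r(t)=\sigma(a-|t-t_0-a|)+O(\delta)$ on $[t_0,t_1]$.*

*Proof.* By symmetry and translation, take $\sigma=1$ and $t_0=0$. By (4), $|s+1|\le2\delta^2$ on $[-a,-\delta^2]$. Hence $\dot r\ge2/3$ on $[0,a-\delta^2]$. Since $\dot r=O(1)$ everywhere, $r(t)\ge t/2$ on all of $[0,a]$.

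Applying (4) again gives $|s-1|\le2\delta^2$ on $[\delta^2,a]$. Integration now yields, on $[0,2a]$,

$$
r(t)=a-|t-a|+\int_0^te+O(\delta^2). \tag{5}
$$

In particular $r\ge1/4$ on $[a,3a/2]$, so $|s-1|\le2\delta^2$ there too. Thus (5) extends to $[0,5a/2]$, and $\dot r\le-2/3$ on $[a+\delta^2,5a/2]$. There is a unique zero $t_1$ in $(0,5a/2]$, and (5) gives both estimates.

It remains to check that $t_1$ is a crossing. Let $0\le u\le a$. If $t_1-u\ge a+\delta^2$, then $r(t_1-u)\ge2u/3$. Otherwise $t_1-u=a+O(\delta)$, and $r(t_1-u)=a+O(\delta)\ge u/2$. ∎

Let $P$ be the $8$-periodic function with $P(t)=2-|t|$ on $[-4,4]$. Let $Q$ be the $4$-periodic function with $Q(t)=1-|t|$ on $[-2,2]$.

**Lemma B.2.** *For $|\phi|\le1/10$ and $|\theta|\le1/2$, let $G(t)=P(t)+3Q(t-\phi)+\theta$. Then*

$$
\int_0^8\operatorname{sgn}G(t)\,dt=3\theta-1,\qquad\int_0^8\operatorname{sgn}Q(t+3-\phi)\,\operatorname{sgn}G(t)\,dt=\phi .
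$$

*Proof.* Between consecutive extrema of $Q(\cdot-\phi)$, the function $G$ is monotone with slope at least $2$ in absolute value. It therefore has at most four zeros per period. Solving on the linear pieces finds all four:

$$
\frac{3\phi}4\pm\frac{5+\theta}4,\qquad 4+\frac{3\phi}2\pm\frac{1+\theta}2 .
$$

The function is positive between the first pair and between the second pair. These two intervals have total length $(7+3\theta)/2$, which gives the first identity.

Next, $\operatorname{sgn}Q(t+3)=-Q'(t)$ almost everywhere, and $Q'$ has mean zero. The second integral is thus $-2\int_{\{G>0\}}Q'(t-\phi)\,dt$, taken over one period.

The two intervals contain the peaks $\phi$ and $4+\phi$ of $Q(\cdot-\phi)$. Their centers are offset from these peaks by $-\phi/4$ and $\phi/2$. Across an interval with offset $m$, the function $Q(\cdot-\phi)$ changes by $-2m$. The integral is therefore $-2(\phi/2-\phi)=\phi$. ∎

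**Proof of Theorem 2.3.** The initial loss is $\eta^2n^2(9/2+O(\delta))\le\eta^2K^2$.

**(1) Start-up.** We have $r(0)=-r_0+O(\delta)$, where $(a,r_0)=(2,3)$ for $p$ and $(a,r_0)=(1,5)$ for $q$. Let $t_*$ be the first time at which $r=-1/4$. By (4), $s=-1+O(\delta^4)$ on $[\delta^4,t_*]$. Since $s=0$ at negative times,

$$
r(t)=-r_0+(t-a)_++O(\delta)\qquad\text{for }t\le\min\{t_*+a,10\}.
$$

Hence $t_*=a+r_0-1/4+O(\delta)$, and $\dot r\ge2/3$ on $[a+\delta^4,t_*+a]$. It follows that $p$ and $q$ have upward crossings at times $5+O(\delta)$ and $6+O(\delta)$. Lemma B.1 applies from then on.

Let $\alpha_0,\alpha_1,\dots$ be the upward crossings of $p$. Let $\alpha_0',\alpha_1',\dots$ be every second upward crossing of $q$, starting with the first. Define

$$
\phi_k=\alpha_k'-\alpha_k-1,\qquad\theta_k=\theta(\alpha_k).
$$

Then $\phi_1=O(\delta)$ and $\theta_1=O(\mu\delta)$.

**(2) One period.** Suppose that $k\ge1$, $|\phi_k|\le1/10$ and $|\theta_k|\le1/2$. Write $t'=t-\alpha_k-2$. On $[\alpha_k-4,\alpha_k+12]$, Lemma B.1 and (3) give

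$$
p(t)=P(t')+O(\delta),\qquad q(t)=Q(t'-\phi_k)+O(\delta),\qquad\theta(t)=\theta_k+O(\mu\delta).
$$

Thus $\omega(t)=G(t')+O(\delta)$, where $G$ has parameters $\phi_k,\theta_k$.

The slopes of $G$ are bounded away from zero. Outside a set of measure $O(\delta)$, we therefore have $|\omega|\ge\delta$ and $\operatorname{sgn}\omega(t)=\operatorname{sgn}G(t')$. By (4), $s_z(t)$ is within $O(\delta)$ of $\operatorname{sgn}G(t')$ in $L^1$ on this window. Similarly, $\operatorname{sgn}q(t)$ is within $O(\delta)$ of $\operatorname{sgn}Q(t'-\phi_k)$ in $L^1$.

Combining (3) with Lemmas B.1 and B.2, we obtain

$$
\begin{aligned}
\alpha_{k+1}-\alpha_k&=8+O(\delta^2),\\
\alpha'_{k+1}-\alpha'_k&=8-\delta\int_{\alpha'_k}^{\alpha'_{k+1}}\operatorname{sgn}q(t)\,s_z(t-3)\,dt+O(\delta^2)=8-\delta\phi_k+O(\delta^2),\\
Z(\alpha_{k+1})-Z(\alpha_k)&=1-3\theta_k+O(\delta).
\end{aligned}
$$

Consequently,

$$
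\phi_{k+1}=(1-\delta)\phi_k+O(\delta^2),\qquad\theta_{k+1}=(1-3\mu\delta)\theta_k+3\mu\delta\,\vartheta_k, \tag{6}
$$

where $\vartheta_k=1/3+O(\delta)\in[1/4,1/2]$.

**(3) Iteration.** For small $\delta$, the recursion (6) preserves $|\phi_k|\le1/10$ and $|\theta_k|\le1/2$. It therefore holds for every $k\ge1$. For $t\in[\alpha_k,\alpha_{k+1}]$, it gives

$$
\theta(t)\ge\tfrac14\big(1-(1-3\mu\delta)^{k-1}\big)-O(\mu\delta).
$$

Use $1-(1-x)^m\ge\frac12\min\{mx,1\}$ and divide by $\mu\delta$ to get

$$
Z(t)\ge\tfrac18\min\Big\{3(k-1),\frac1{\mu\delta}\Big\}-O(1).
$$

Since $\alpha_{k+1}\le9(k+2)$ and $\delta$ is small, there is $c'>0$ such that $Z(t)\ge c'\min\{t,1/\mu\}$ for all $t\ge1/c'$. Both claims now follow from $z_T=\eta nZ(T/n)$ and $f\ge\mu\delta^3z^2/2$. ∎

## Appendix C. Proof of Theorem 3.1

We treat the general update $s_t=\nabla\Psi(g_t)$, normalized so that $\Psi(0)=0$. Let $L=2\tau+1$. Apply Lemma A.1 with $h=\eta$ and $\Gamma=\rho=0$. Then apply Lemma A.2 in $\mathbb R^d$ with $\gamma=\eta C$. For every $T$, this gives

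$$
f(w_T)-f^\star+\frac\eta2\sum_{0\le r<T-\tau-L}D_r\le E .
$$

Only gradients from before time $T$ occur in this sum, so freezing the trajectory does not affect it. Hence $f(w_T)-f^\star\le E$ and $\sum_rD_r\le2E/\eta$. Since $\|H\|_2\le C$, we also have $\|g_t\|_2^2\le2CE$ for all $t$.

The number $D_r$ is the Bregman divergence of $\Psi$ between $-g_{r+L}$ and $g_r$. This divergence is continuous and vanishes only when its arguments agree. By compactness, $g_r+g_{r+L}\to0$. The gradient is affine, so

$$
\nabla f(\bar w_r)=\tfrac12(g_r+g_{r+L})\to0 .
$$

For a convex quadratic with a minimizer, this implies $f(\bar w_r)\to f^\star$.

For memoryless Adam, $\Psi(g)=\sum_i(\sqrt{g_i^2+\epsilon}-\sqrt\epsilon)$. On the ball $\|g\|_2^2\le2CE$ it is strongly convex with modulus $\lambda=\epsilon/(2CE+\epsilon)^{3/2}$. Thus $D_r\ge2\lambda\|\nabla f(\bar w_r)\|_2^2$, and summing proves the stated bound. ∎

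## Appendix D. Proof of Theorem 3.2

With equal delays, Theorem 2.2 bounds the supremum by $(2\tau+1)^2/2$. Now suppose that two stages have delays $a<b$, and put $L=2b+1$. We first work with sign descent and $\eta=1$.

**Lemma D.1.** *Run two copies of sign descent with delay $b$ on $x^2/2$, starting from $m-\frac12$ and $m+\frac12$, where $1\le m\le b+1$ is an integer. Let $e_t$ be their sum. Then $e_t=0$ exactly at the times $b+m+kL$ with $k\ge0$. At all other times, $2\le|e_t|\le2L$. The partial sums of $\operatorname{sgn}e_t$ lie in $[-L,L]$.*

*Proof.* The first copy rests until time $b$ and reaches $-\frac12$ at time $b+m$. It descends for $b$ more steps, reverses, and reaches $+\frac12$ at time $b+m+L$. This pattern repeats with alternating signs.

The second copy is one unit larger until time $b$. Afterwards it equals the first copy one step earlier. Their sum therefore vanishes exactly when the first copy has just changed sign. At other times, they are distinct half-integers of the same sign, and $|e_t|\le2b+2\le 2L$.

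The nonzero signs consist of $b+m\le L$ positive terms, followed by alternating blocks of length $2b$ that begin with a negative block. ∎

**The loss.** Give $x_1,\dots,x_4$ delay $b$, and give $y_1,\dots,y_4$ delay $a$. Write

$$
e_1=x_1+x_2,\quad e_2=x_3+x_4,\quad r_1=y_1-y_2,\quad r_2=y_3-y_4,\quad\chi=y_1+y_2-y_3-y_4 .
$$

With $A=8L$, define the convex quadratic

$$
f=20L^2\|x\|_2^2+\frac1{2A}\sum_{j=1}^2(r_j-Ae_j)^2+\frac12\chi^2+\frac12\sum_{i=1}^4y_i .
$$

Start from $x=(\frac12,\frac32,b+\frac12,b+\frac32)$ and $y=(0,0,\frac12,\frac12)$. The partial derivatives are

$$
\begin{aligned}
\partial_{x_i}f&=40L^2x_i-(r_j-Ae_j),\qquad j=\lceil i/2\rceil,\\
\partial_{y_1}f,\ \partial_{y_2}f&=\pm(r_1/A-e_1)+\chi+\tfrac12,\\
\partial_{y_3}f,\ \partial_{y_4}f&=\pm(r_2/A-e_2)-\chi+\tfrac12 .
\end{aligned}
$$

**The orbit.** We prove the following three statements together, by induction on time.

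1. The pairs $(x_1,x_2)$ and $(x_3,x_4)$ follow Lemma D.1 with $m=1$ and $m=b+1$.
2. $r_j(t)=2\sum_{0\le u<t-a}\operatorname{sgn}e_j(u)$, and hence $|r_j|\le2L$.
3. $\chi=\pm1$ at all times, with $\chi=-1$ when $e_1=0$ and $\chi=+1$ when $e_2=0$.

They hold initially. While they hold, $|r_j-Ae_j|\le18L^2$ and $40L^2|x_i|\ge20L^2$. So $\partial_{x_i}f$ has the sign of $x_i$, which propagates statement 1.

If $e_j\ne0$, then $|e_j|\ge2$, while the other terms in the derivatives of the $j$-th pair of $y$'s total at most $7/4$ in absolute value. The two members of the pair are sent in opposite directions. Their sum is unchanged, and $r_j$ changes by $2\operatorname{sgn}e_j$.

If $e_j=0$, statement 3 makes both derivatives at most $-1/4$. Both members are sent up by one, and $r_j$ is unchanged. These two cases propagate statement 2.

An upward move decided at time $t$ is visible at time $t+a+1$. The zeros of $e_1$ and $e_2$ alternate, starting with $e_1$, with gaps $b$ and $b+1$. Both gaps are at least $a+1$, so each move is visible when the next one is decided. A move of the first pair takes $\chi$ from $-1$ to $+1$, and a move of the second pair takes it back. This propagates statement 3.

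It follows that $\sum_iy_i$ grows by $4$ every $L$ steps, while all the squares in $f$ stay bounded. Hence

$$
f(w_T)=2T/L+O_b(1)\to+\infty .
$$

Replacing $f(w)$ by $f(w/\eta)$, and scaling the initial point by $\eta$, gives the same conclusion for any step size.

**Positive $\epsilon$ and strong convexity.** Fix $T$. Run memoryless Adam from the scaled initial point on the strongly convex quadratic

$$
\lambda\Big(f(w/\eta)+\frac\mu2\|y/\eta\|_2^2\Big).
$$

No partial derivative vanishes along the orbit above. As $\lambda\to\infty$ and $\mu\to0$, the first $T$ iterates therefore converge to that orbit, scaled by $\eta$. The ratio in the theorem converges to $(2T/L+O_b(1))/\|\nabla^2f\|_{1,1}$, which is unbounded in $T$. ∎
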